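\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Problem}

\begin{document}

\title{Lower Bounds for Pricing the Winners of Greedy Multi-Task Diffusion Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile crowdsourcing platforms often recruit seed workers by a greedy reverse auction and make it truthful by paying critical bids. The mechanism MT-DM-L of Guo, Ni, Wu, and Du finds these payments by repeating the greedy selection once per winner. This multiplies its cost by $K+1$, where $K$ is the largest affordable number of workers. We show that, for this selection rule, the factor cannot be removed in general. With $n\geq 2K$ registered users, the winners can be found from $\mathcal{O}(nK)$ evaluations of the diffusion function, but their payments need $\Omega(nK^2)$. This bound is unconditional and tight. It holds for randomized algorithms, unit bids, networks of polynomial size, and approximation within a factor $K/11$, although a factor $K$ is trivial. Given reverse reachable sets of total size $L$, the winners take nearly linear time. Pricing them in time $(KL)^{1-\delta}$ would give an exponential speedup for the satisfiability of general circuits, even if the sets and users have bounded degree. Under the randomized Strong Exponential Time Hypothesis, exact pricing in time $K^{1-\delta}L$ is impossible on worst-case networks even when the sets are sampled and the bids are random. With both bounded degree and random bids, nearly linear expected time suffices.
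\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} mobile crowdsourcing (MCS) platform with few registered users can hire some of them to spread its tasks through a social network. Their costs are private, so the platform runs a reverse auction. Guo \textit{et al.} \cite{guo} formulated this as the Multi-Task Diffusion Maximization (MT-DM) problem and proposed the mechanism MT-DM-L. It draws one collection of Multi-Task Reverse Reachable (MT-RR) sets, picks users greedily by coverage per unit bid until the bids exhaust the budget, and then determines a payment for each winner.

The last stage dominates the cost. To price a winner, the mechanism deletes that user and repeats the selection. With up to $K$ winners, this produces the factor $K+1$ in the main theorem of \cite{guo}. There are good reasons to hope that the factor is avoidable. All $K+1$ runs read the same collection, and each differs from the first by one user. For shortest path auctions in undirected graphs, all payments cost about as much as one shortest path \cite{hs}. For influence maximization without payments, the running time has recently been freed from its dependence on the number of seeds \cite{sed,zhang}.

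A convincing lower bound has to overcome three objections. First, a platform may accept rough payments, or payments that are correct only in expectation. Second, the MT-RR sets are stored explicitly, so an algorithm need not treat the objective as an oracle. Third, the sets in \cite{guo} are sampled and the bids in its experiments are random, which destroys any construction that relies on near-ties.

In this paper, we answer all three. For $n\geq2K$ registered users, we prove unconditionally that pricing needs $\Theta(nK^2)$ evaluations of the diffusion function, even up to a factor $K/11$. For unbiased payments with relative second moment $\nu\in[1,K]$, the answer is $\Theta(nK^2/\nu)$. For explicit collections, we show that a polynomial improvement on $K$ repetitions would speed up the satisfiability problem for arbitrary circuits. For sampled collections and random bids, we rule out such an improvement for exact payments under the randomized Strong Exponential Time Hypothesis (SETH). Finally, we remove the factor $K$ when the bids are random and the collection has bounded degree. The lower bounds concern the selection rule of MT-DM-L, and they say nothing about mechanisms that select other winners.

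\textbf{Organization.} Section II reviews earlier work, and Section III defines the pricing problem. Section IV proves the unconditional bounds. Section V treats explicit collections, and Section VI treats random samples and bids. Section VII concludes.

\section{Related Work}
Three lines of research bear on our problem.

\textit{Greedy Auctions.} Greedy selection with critical payments goes back to Lehmann \textit{et al.} \cite{los}. Versions that update marginal gains are used in budget feasible procurement \cite{singer}, crowdsensing \cite{yang}, and submodular procurement \cite{deng}. Guo \textit{et al.} \cite{guo} combined such a rule with reverse influence sampling \cite{borgs}. The standard pricing method for these adaptive rules is one new run per winner. We know of no earlier proof that this overhead is necessary.

\textit{Complexity of Payments.} Nisan and Ronen \cite{nr} asked whether Vickrey payments can be computed faster than by one optimization per agent. For shortest paths, the answer is positive in undirected graphs \cite{hs}, while directed graphs admit a lower bound for a restricted class of algorithms \cite{hsb}. Babaioff \textit{et al.} \cite{bbs} and Dobzinski and Ron \cite{dr} exhibited allocation rules whose payments need much more communication among the bidders than the allocation does. Randomized unbiased payments appear in \cite{aptt}. One call to the allocation rule suffices if the allocation may be perturbed \cite{bks}, and Wilkens and Sivan \cite{ws} studied the variance of such black-box reductions.

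\textit{Proof Techniques.} We use the inclusion--exclusion description of coverage functions \cite{ch}, the simulation of circuits by lexicographically first maximal independent sets \cite{cook}, and the split-and-list method \cite{w05}. Basing quadratic lower bounds on circuit classes richer than CNF formulas follows \cite{ahww}. We also use the gap subset theorem of Abboud \textit{et al.} \cite{arw}; hardness of this kind was applied to dynamic influence maximization by Peng \cite{peng}. Our algorithm adapts the chain counting of Nguyen and Onak \cite{no}.

The lower bounds in \cite{hsb,bbs,dr,ws} are the closest to ours, and there are three differences. (1) We study a standard greedy rule for coverage objectives. (2) All bids are known to the algorithm, and the algorithm need not use the selection rule as a black box. (3) For unit bids, our bounds exclude even approximations that are only a constant factor better than trivial.

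\section{System Models \& Problem Formulation}
We first reduce the diffusion model to the form that we need, and then describe the auction and the pricing problem.

\subsection{Preliminaries of MT-RR Sets}
Let $V_R$ be the set of $n$ registered users. In \cite{guo}, each user claims some tasks, and each task spreads from its selected claimants by an Independent Cascade with its own edge probabilities. The diffusion function is the expected quality of the activated nodes, averaged over tasks. A random MT-RR set is obtained by choosing a uniform task, choosing a root in proportion to quality, and collecting the nodes that reach the root along live edges. We keep only the registered users that claim the task. If all tasks have the same total quality, as in all our instances, the estimator of \cite{guo} is proportional to the following function.

\begin{defn}[Collection]
A collection $\mathcal{R}$ is a multiset of subsets of $V_R$. Its size is $L=\sum_{R\in\mathcal{R}}|R|$, and its coverage function is
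\begin{equation}
f(S)=\sum\nolimits_{R\in\mathcal{R}}\mathbb{I}[S\cap R\neq\emptyset].
\end{equation}
The gain of a user $v$ at $S$ is $f(v|S)=f(S\cup\{v\})-f(S)$.
\end{defn}

Conversely, every collection comes from a network with one task, claimed by all users. Create one sink for each member $R$, with an edge of probability $1$ from each user in $R$. Place the sinks in a sub-area of quality $1$ and the users in a sub-area of quality $0$. The diffusion function of this network is exactly $f$, and a random MT-RR set is a uniform member of $\mathcal{R}$.

\subsection{Reverse Auction Model}
Each user $v$ bids $b_v>0$, and we write $b(S)=\sum_{v\in S}b_v$. The budget is $D$, and $K=\max\{|S|:b(S)\leq D\}$. Starting from $S=\emptyset$, MT-DM-L picks an unselected user with the largest ratio $f(v|S)/b_v$. It adds this user if $b(S)+b_v\leq D$ and stops otherwise. We break ties by user index.

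The \emph{critical bid} $p_u$ of a winner $u$ is the supremum of the bids with which it wins. Let $h_1,\dots,h_{n-1}$ be the greedy order of $V_R\setminus\{u\}$ when the budget is ignored. Put $H_l=\{h_1,\dots,h_l\}$ and $\tau_l=f(h_{l+1}|H_l)/b_{h_{l+1}}$. By submodularity, $\tau_l$ is nonincreasing. Let $\beta_l$ be the supremum of the bids with which $u$ would be preferred to $h_{l+1}$ at $H_l$, where $\sup\emptyset=0$ and $\beta_{n-1}=\infty$. Thus $\beta_l=f(u|H_l)/\tau_l$ if $\tau_l>0$, and $\beta_l=\infty$ if $\tau_l=0<f(u|H_l)$.

\begin{lem}\label{formula}
A winner $u$ wins with every bid below $p_u$, and
\begin{equation}\label{pay}
p_u=\max_{0\leq l<n}\min\{\beta_l,\ D-b(H_l)\}.
\end{equation}
\end{lem}
\begin{proof}
Whatever $u$ bids, the run follows $h_1,h_2,\dots$ until $u$ is picked. If its bid is below the $l$-th term of (\ref{pay}), it is picked at $H_l$ or earlier, and it fits in the budget. If it wins by being picked at $H_l$, its bid is at most the $l$-th term.
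\end{proof}

The formula printed in \cite{guo} does not cap each $\beta_l$ by the remaining budget. We work with the critical bid itself, because truthfulness forces it. Call a payment rule for this selection \emph{$\varepsilon$-truthful} if losers receive nothing, winners receive at least their bids, and no false bid raises a user's expected utility by more than $\varepsilon$. The next lemma is the usual argument of Myerson \cite{myerson}.

\begin{lem}\label{myer}
Under an $\varepsilon$-truthful rule, the expected payment of each winner $u$ is within $\varepsilon$ of $p_u$.
\end{lem}
\begin{proof}
Let $\bar p$ be the expected payment for the bid $b_u$. With cost $b_u$, the user could bid just below $p_u$, win, and receive at least that bid. Hence $\bar p\geq p_u-\varepsilon$. With a cost just above $p_u$, the user loses when truthful but could bid $b_u$. Hence $\bar p\leq p_u+\varepsilon$.
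\end{proof}

\subsection{Problem Definition}
\begin{pro}[$\lambda$-Pricing]
Given $f$, the bids, and $D$, output numbers $\tilde p_u$ such that, with probability at least $2/3$, every winner $u$ satisfies $p_u/\lambda\leq\tilde p_u\leq p_u$. The case $\lambda=1$ is called exact pricing.
\end{pro}

One greedy run uses $\mathcal{O}(nK)$ evaluations of $f$, or $\mathcal{O}((n+L)\log n)$ time on an explicit collection. Only the terms with $l\leq K$ matter in (\ref{pay}). Therefore exact pricing can be done with $\mathcal{O}(nK^2)$ evaluations, or in $\mathcal{O}(K(n+L)\log n)$ time. For unit bids and $D=K$, the output $\tilde p_u=1$ solves $K$-Pricing.

\section{Unconditional Lower Bounds}
We build an instance in which $\Omega(K)$ pricing runs each take $\Omega(K)$ steps, and at each step $\Omega(n)$ users narrowly miss selection. Each of these comparisons can be reversed separately, and one evaluation can detect at most one reversal. A single reversal raises a payment from at most $2$ to at least $K/5$.

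\subsection{Instance Design}
Let $K\geq80$ and $n\geq2K$. All bids are $1$, and $D=K$. Put $k=\lfloor K/36\rfloor$ and $r=\lceil K/3\rceil$. The users are
\begin{itemize}
\item keys $u_1,\dots,u_k$ and markers $m_1,\dots,m_k$;
\item chain users $s_1,\dots,s_{k+1}$;
\item triples $a_j,a'_j,e_j$ for $j\in[r]$;
\item a set $X$ of candidates, consisting of all other users.
\end{itemize}
Since $3k+1+3r\leq1.2K$, we have $|X|\geq0.4n$. For $i\in[k]$ and $0\leq l\leq k$, define
\begin{equation*}
J_{i,l}=\{u_{i'}:i'\neq i\}\cup\{m_i\}\cup\{s_1,\dots,s_l\}.
\end{equation*}
A \emph{cell} is a triple $\omega=(i,l,x)\in[k]\times[k]\times X$. There are $N=k^2|X|=\Omega(nK^2)$ cells. For each cell, put $Y_\omega=\{m_i,s_l,x\}$, $U_\omega=J_{i,l}\cup\{x\}$, and
\begin{equation*}
\chi_\omega(S)=\mathbb{I}[Y_\omega\subseteq S\subseteq U_\omega].
\end{equation*}

Every vector $z\in\{0,1,2\}^N$, indexed by cells, defines a collection with coverage function $f_z$. It has two kinds of \emph{light} sets:
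\begin{itemize}
\item $R_{\omega,A}=(V_R\setminus U_\omega)\cup A$, with multiplicity $4-2(-1)^{|A|}z_\omega$, for each cell $\omega$ and each $A\subseteq Y_\omega$;
\item $X\cup\{e_j\}$, with multiplicity $2$, for each $j\in[r]$.
\end{itemize}
Their total multiplicity is $W=32N+2r$ for every $z$. Put $Q=3W$ and $P=(k+2)Q$. The \emph{heavy} sets do not depend on $z$:
\begin{center}
\begin{tabular}{|l|c|}
\hline
Set & Multiplicity\\
\hline
$\{u_i\}$ & $P$\\
$\{u_i,m_i\}$ & $5P$\\
$X$, and $X\cup\{s_l\}$ for $l\leq k$ & $Q$\\
$X\cup\{s_{k+1}\}$ & $3P$\\
$\{a_j\}$ and $\{a'_j\}$ & $P+1$\\
$\{a_j,e_j\}$ and $\{a'_j,e_j\}$ & $P$\\
$\{s_l\}$ for $l\leq k+1$ & $\pi_l$\\
\hline
\end{tabular}
\end{center}
For $0\leq l\leq k$, the integer $\pi_{l+1}$ is determined by
\begin{equation}\label{tune}
f_0(s_{l+1}|J_{i,l})=f_0(x|J_{i,l})+3.
\end{equation}
By symmetry, it does not depend on $i$ or on $x\in X$.

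We check that $\pi_{l+1}$ is positive. At $J_{i,l}$, the heavy sets contribute
\begin{equation*}
\Lambda_l=3P+(k+1-l)Q
\end{equation*}
to the gain of a candidate. The light sets contribute between $0$ and $W$ to any gain. By (\ref{tune}), the heavy sets containing $s_{l+1}$ therefore have total multiplicity within $W$ of $\Lambda_l+3$. This gives $\pi_{l+1}\geq Q-W>0$. It also shows that, for all $z$ and $S$,
\begin{equation}\label{chain}
f_z(s_{l+1}|S)\leq\Lambda_l+2W+3<\Lambda_l+Q\leq4P.
\end{equation}
All multiplicities are polynomial in $n$, and so is the size of the network.

\subsection{Instance Analysis}
\begin{lem}\label{bump}
We have $f_z=f_0+2\sum_\omega z_\omega\chi_\omega$. For each $S$, at most one cell has $\chi_\omega(S)=1$.
\end{lem}
\begin{proof}
The set $S$ misses $R_{\omega,A}$ exactly when $S\subseteq U_\omega\setminus A$. Since $\sum_{A\subseteq Y_\omega}(-1)^{|A|}=0$, the cell $\omega$ contributes
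\begin{equation*}
2z_\omega\sum\nolimits_{A\subseteq Y_\omega}(-1)^{|A|}\,\mathbb{I}[S\subseteq U_\omega\setminus A]
\end{equation*}
to $f_z(S)-f_0(S)$. The sum vanishes unless $S\subseteq U_\omega$. In that case it is the alternating sum over $A\subseteq Y_\omega\setminus S$, which equals $\mathbb{I}[Y_\omega\subseteq S]$. If $\chi_{(i,l,x)}(S)=1$, then $m_i$ is the only marker in $S$, $x$ is its only candidate, and $s_l$ is its last chain user. So $S$ determines the cell.
\end{proof}

\begin{lem}\label{gap}
The winning set contains all keys and does not depend on $z$. If $z_{(i,l,x)}=2$ for some $l$ and $x$, then $p_{u_i}\geq K/5$. Otherwise $p_{u_i}\leq2$.
\end{lem}
\begin{proof}
Until a marker is picked, each unselected key has gain at least $6P$. A marker always has gain at most $5P+W$. Chain users and candidates have gain below $4P$, and users in triples have gain below $3P$. Hence the keys are picked first. Every $\chi_\omega$ vanishes on sets containing all keys, so the rest of the run does not depend on $z$.

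Now delete $u_i$. The run picks the other keys and then $m_i$, whose gain is at least $5P$. It has reached $J_{i,0}$, and the other markers have gain at most $W$. Suppose that it reaches $J_{i,l}$. The user $s_{l+1}$ has gain at least $\Lambda_l+3$, and by (\ref{chain}) all later chain users have gain below $\Lambda_l$. So the next pick is $s_{l+1}$ or a candidate. By (\ref{tune}) and Lemma \ref{bump},
\begin{equation*}
f_z(x|J_{i,l})-f_z(s_{l+1}|J_{i,l})=2z_{(i,l,x)}-3,
\end{equation*}
where we set $z_{(i,0,x)}=0$. Thus a candidate is picked exactly when some $z_{(i,l,x)}$ equals $2$. There are two cases.

\textit{Case 1: no cell $(i,l,x)$ has value $2$.} The run picks the whole chain, and $s_{k+1}$ covers every $R_{\omega,A}$. Each candidate now has gain $Q+2r<P$. Each $e_j$ has gain $2P+2$, while $a_j$ and $a'_j$ have gain $2P+1$. So all the $e_j$ are picked, followed by all the $a_j$ and $a'_j$ with gain $P+1$. This accounts for more than $K$ picks. Up to the pick of $m_i$, the largest gain is at least $5P$ and the gain of $u_i$ is at most $6P+W$. During the remaining picks, the largest gain exceeds $P$ and the gain of $u_i$ is at most $P+W$. Every term of (\ref{pay}) is therefore at most $2$.

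\textit{Case 2: some cell $(i,l,x)$ has value $2$.} A candidate is picked before any user in a triple, and it covers every set containing $X$. All users in triples belong to every $R_{\omega,A}$, so these sets contribute equally to their gains. Apart from that contribution, $e_j$ now has gain at most $2P$. As long as $e_j$ is unselected, an unselected $a_j$ or $a'_j$ has gain $2P+1$. Hence $e_j$ comes after both, when its gain is zero. Any two candidates cover every $R_{\omega,A}$, so at most two candidates are picked with positive gain. The number of picks with positive gain is thus at most
\begin{equation*}
(k-1)+k+(k+1)+2+2r\leq 3K/4+4\leq4K/5.
\end{equation*}
After them, the largest gain is zero, while $u_i$ still has gain at least $P$. Lemma \ref{formula} gives $p_{u_i}\geq K/5$.
\end{proof}

\begin{thm}\label{query}
Let $K\geq80$ and $n\geq2K$, and let $f$ be accessed only by evaluations. The following bounds on the worst-case expected number of evaluations hold for unit bids and networks of polynomial size, even if the winners are given.
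\begin{enumerate}
\item $(K/11)$-Pricing needs $\Omega(nK^2)$ evaluations.
\item Every deterministic $(D/12)$-truthful payment rule needs $\Omega(nK^2)$ evaluations.
\item Let $1\leq\nu\leq K$. Every $0$-truthful randomized rule whose payments always satisfy $\mathbb{E}[\tilde p_u^2]\leq\nu p_u^2$ needs $\Omega(nK^2/\nu)$ evaluations.
\end{enumerate}
Each bound is tight up to a constant factor.
\end{thm}
\begin{proof}
Let $q$ be the expected number of evaluations on $f_0$. Let $\mathcal{E}_\omega$ be the event that this run evaluates a set with $\chi_\omega(S)=1$. By Lemma \ref{bump}, some cell $\omega=(i,l,x)$ has $\Pr[\mathcal{E}_\omega]\leq q/N$. Let $z$ be $2$ at $\omega$ and $0$ elsewhere, and run the algorithm on $f_z$ with the same coins. Outside $\mathcal{E}_\omega$, the two runs coincide. By Lemma \ref{gap}, the critical bid of $u_i$ is at most $2$ under $f_0$ and is some $p\geq K/5$ under $f_z$.

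For 1), a correct output for $u_i$ is at most $2$ under $f_0$ and at least $11/5$ under $f_z$. Hence $\Pr[\mathcal{E}_\omega]\geq1/3$ and $q\geq N/3$.

For 2), we have $2+K/12<K/5-K/12$. By Lemma \ref{myer} the two payments differ, so $q\geq N$.

For 3), the payments are nonnegative, and they are unbiased by Lemma \ref{myer}. With $\tilde p$ the payment of $u_i$ under $f_z$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
p\leq2+\mathbb{E}\big[\tilde p\cdot\mathbb{I}[\mathcal{E}_\omega]\big]\leq2+p\sqrt{\nu q/N}.
\end{equation}
Since $p\geq16$, we get $q\geq3N/(4\nu)$.

One run per winner matches 1) and 2). To match 3), price each winner only with probability $1/\nu$. Pay $b_u+\nu(p_u-b_u)$ in that case and $b_u$ otherwise. The mean is $p_u$, and the second moment is $p_u^2+(\nu-1)(p_u-b_u)^2\leq\nu p_u^2$.
\end{proof}

The first inequality in (\ref{cs}) has a further consequence. If a $0$-truthful rule uses only $\mathcal{O}(nK)$ evaluations, then $\Pr[\mathcal{E}_\omega]=\mathcal{O}(1/K)$. Such a rule must sometimes pay a single worker $\Omega(K)$ times the whole budget.

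The same instance also limits algorithms that can inspect the data of each task freely.

\begin{thm}\label{comm}
Let $K\geq80$ and $n\geq2K$. Suppose that there are two tasks on a public network of polynomial size, that all bids are $1$, and that each of two requesters knows only the edge probabilities of its own task. The winners can be found with $\mathcal{O}(nK\log n)$ bits of communication on the instances constructed below, but $(K/11)$-Pricing needs $\Omega(nK^2)$ bits.
\end{thm}
\begin{proof}
Let the requesters hold $\xi,\xi'\in\{0,1\}^N$. Give the first task $2-2(-1)^{|A|}\xi_\omega$ copies of each $R_{\omega,A}$, together with all sets that do not depend on $z$. Give the second task $2-2(-1)^{|A|}\xi'_\omega$ copies. Each requester realizes its multiplicities on a common network by setting edge probabilities to $0$ or $1$. All users claim both tasks, so the diffusion function is $f_{\xi+\xi'}/2$.

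By Lemma \ref{gap}, a correct output exceeds $2$ for some key exactly when $\xi$ and $\xi'$ have a common $1$. Deciding this with error at most $1/3$ needs $\Omega(N)$ bits \cite{ks}. For the winners of any instance with probabilities $0$ and $1$, it suffices to exchange the $n$ integer gains in each of at most $K+1$ steps.
\end{proof}

\section{Lower Bound for Explicit Collections}
The collections of Section IV have size larger than $nK^2$, so they give no superlinear time bound. We now construct sparse collections on which each pricing run evaluates one large circuit on a different input.

\subsection{Instance Design}
Let $C(y,y')$ be a Boolean circuit of fan-in two, with $y,y'\in\{0,1\}^h$ and size $|C|\geq h$.

\textbf{The first step} builds a circuit $C^*$ with one input $u_y$ for each $y\in\{0,1\}^h$. When exactly one input is $0$, the circuit recovers its index $y$. Indeed, the $t$-th bit of the index is the disjunction of $\neg u_{y''}$ over all $y''$ with $y''_t=1$. The circuit then outputs $\bigvee_{y'}C(y,y')$. Its size is $\mathcal{O}(2^h|C|)$.

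\textbf{The second step} rewrites $C^*$ with NOR gates, and routes every fan-out through a tree of double negations. This increases the size by a constant factor. We obtain a simple graph in which each input and each gate meets at most three wires. Let $r$ be its number of vertices. Using another such tree, make $4r$ copies of the output. Then add $r$ \emph{terminals}, each the NOR of four copies of its own. The final graph has $n\leq c_0r$ vertices for an absolute constant $c_0$, and only the terminals have degree four.

\textbf{The third step} makes each vertex a user and each wire a set of two users. Add copies of the singleton $\{v\}$ until each user $v$ lies in exactly four sets. Every user other than a terminal then has a singleton. Index the users in topological order, with the inputs first. All bids are $1$, and $D=K=n-1$. Note that $L=4n=\mathcal{O}(2^h|C|)$.

\subsection{Instance Analysis}
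\begin{lem}\label{circ}
Each $u_y$ wins. If $C(y,y')=1$ for some $y'$, then $p_{u_y}\geq r$. Otherwise $p_{u_y}\leq4$.
\end{lem}
\begin{proof}
An unselected user has gain $4$ exactly when none of its neighbors has been picked. So the run begins by scanning the users in order and picking each one that has no picked predecessor in the circuit. Call this the first phase. With all users present, it starts with the inputs, which therefore win.

Delete $u_y$. By induction along the order, the first phase picks exactly the vertices that have value $1$ when $u_y=0$ and all other inputs are $1$.

If the output is $0$, all terminals are picked in the first phase. Every other user has a singleton. Thus all $n-1$ picks have gain at least $1$, and (\ref{pay}) gives $p_{u_y}\leq4$.

If the output is $1$, the first phase picks all neighbors of all terminals, and the terminals are left with gain $0$. Hence $\tau_l=0$ for $l=n-1-r$. The singleton of $u_y$ is still uncovered, so (\ref{pay}) gives $p_{u_y}\geq r$.
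\end{proof}

\begin{thm}\label{time}
There is an absolute constant $\kappa>0$ with the following property. Consider $(\kappa K)$-Pricing with unit bids, on collections whose sets have at most two users and whose users lie in four sets each.
\begin{enumerate}
\item An algorithm with running time $\mathcal{O}((KL)^{1-\delta})$, where $0<\delta<1/2$, gives a bounded-error algorithm for the satisfiability of any circuit $C$ with $N$ inputs in time $2^{(1-\delta)N}\mathrm{poly}(|C|)$.
\item A deterministic algorithm with running time $KL/(\log L)^{\omega(1)}$ implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{thm}
\begin{proof}
Add a dummy input if necessary, so that $N=2h$. Take $\kappa=1/(5c_0)$, which gives $r/(\kappa K)>4$. By Lemma \ref{circ}, $C$ is satisfiable exactly when some $\tilde p_{u_y}$ exceeds $4$. The construction takes time $2^h\mathrm{poly}(|C|)$, and $KL=\mathcal{O}(2^N|C|^2)$. This proves 1).

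For 2), we have $\log_2L\geq h$. So circuits of every fixed polynomial size would have a deterministic satisfiability algorithm with running time $2^N/N^{\omega(1)}$. Williams \cite{w13} proved that this implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.
\end{proof}

The conclusion of 1) would in particular refute randomized SETH \cite{ip}. That hypothesis states that there is no $\delta>0$ such that CNF formulas of every fixed width on $N$ variables can be decided with bounded error in time $\mathcal{O}(2^{(1-\delta)N})$.

\section{Pricing under Random Samples and Bids}
The instance of Section V relies on ties, and its budget buys almost every user. This section removes both features. We say that the bids are \emph{random} if they are independent and uniform over the multiples of $n^{-3}$ in $[0.8,1.2]$. Up to rounding, this is the distribution of unit bids in the experiments of \cite{guo}.

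\begin{defn}[Sampled model]
An adversary fixes a network, a budget $D$, and a number $\theta$. Then random bids and $\theta$ independent MT-RR sets are drawn. The algorithm sees all of these and must price the winners for the sampled collection. Its success probability is taken over the bids, the sample, and its own coins.
\end{defn}

We use the following consequence of the theorem of Abboud, Rubinstein, and Williams, whose gap is much larger than $4$.

\begin{lem}[\cite{arw}]\label{arw}
Assume randomized SETH, and let $\eta>0$. Let $\mathcal{A}$ and $\mathcal{B}$ be families of $N$ subsets of $[d]$, where $d=N^{o(1)}$ and all sets in $\mathcal{B}$ have the same size $t$. No bounded-error algorithm with running time $\mathcal{O}(N^{2-\eta})$ distinguishes the following cases:
\begin{itemize}
\item $B\subseteq A$ for some $A\in\mathcal{A}$ and $B\in\mathcal{B}$;
\item $|A\cap B|\leq t/4$ for all $A\in\mathcal{A}$ and $B\in\mathcal{B}$.
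\end{itemize}
\end{lem}

\subsection{Instance Design}
By replacing each element with four copies, we may assume $d\geq t\geq4$. Fix $\gamma\in(0,1]$, and let $\mathcal{A}'$ consist of $M=\lceil N^\gamma\rceil$ members of $\mathcal{A}$. For $A\in\mathcal{A}'$, $B\in\mathcal{B}$, and $j\in\{1,2\}$, create a key $u_A$, a marker $m_{A,e,j}$ for each $e\in[d]\setminus A$, and a candidate $x_{B,j}$. Add $4M$ further users, called fillers. The \emph{base collection} consists of
\begin{itemize}
\item $\{u_A\}$, with multiplicity $16dt$;
\item $\{u_A,m_{A,e,j}\}$, with multiplicity $8t$;
\item $Z_{e,j}=\{m_{A,e,j}:e\notin A\}\cup\{x_{B,j}:e\in B\}$, with multiplicity $2$, for each $e\in[d]$ and each $j$;
\item the singleton of each filler, with multiplicity $t$.
\end{itemize}
Take the network that realizes this collection, and set $D=3M$. Then $n=N^{1+o(1)}$ and $K=\Theta(M)$.

The total multiplicity is $\mathcal{O}(Mdt)$. Draw $\theta=\lceil c_1Mdt\ln N\rceil$ MT-RR sets, where $c_1$ is a large constant. Call the outcome \emph{regular} if each listed set is drawn between $0.9$ and $1.1$ times its expected number, and the fillers have distinct ratios. By Chernoff bounds, the first condition holds with probability $1-o(1)$. Given the first, the second fails with probability $\mathcal{O}(n^2\cdot n^{-3})$. A regular outcome has $L=N^{1+o(1)}$.

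\subsection{Instance Analysis}
Fix a regular outcome, with $N$ large. Let $\rho_0>\rho_1>\cdots$ be the ratios of the fillers, and let $\sigma_l$ be the total bid of the first $l$ of them. Let $w_A$ be the number of sampled copies of $\{u_A\}$. Let $D_A$ be $D$ minus the bids of the other keys and of all markers $m_{A,e,j}$. Define
\begin{equation}\label{phi}
\phi_A(x)=\max_{0\leq l<4M}\min\{w_A/\rho_l,\ x-\sigma_l\}.
\end{equation}

\begin{lem}\label{robust}
Every key wins. If $|A\cap B|\leq t/4$ for all $B\in\mathcal{B}$, then $p_{u_A}=\phi_A(D_A)$. If $B\subseteq A$ for some $B\in\mathcal{B}$, then $p_{u_A}<\phi_A(D_A)$.
\end{lem}
\begin{proof}
Call a gain in the base collection \emph{nominal}. We have $(1.2/0.8)(1.1/0.9)<2$. So a user whose nominal gain is positive and at least twice that of another has the larger ratio in the sample. The nominal gain of a key lies in $[16dt,32dt]$. It is at most $8t+2$ for a marker, at most $2t$ for a candidate, and exactly $t$ for a filler. Hence the keys come first, and they fit in the budget.

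Delete $u_A$. The run picks the other keys and then all markers $m_{A,e,j}$, whose nominal gains are at least $8t$. During these picks, the terms of (\ref{pay}) are at most $1.2\cdot(1.1/0.9)\cdot4d<6d$. Regularity gives $10d\leq w_A/\rho_0\leq24d$. Also $D_A-1.6\geq24d$, because $d=M^{o(1)}$. Therefore
\begin{equation}\label{early}
6d<w_A/\rho_0\leq\phi_A(D_A-1.6).
\end{equation}
From now on, the sampled gain of $u_A$ is $w_A$. At this point each remaining marker has nominal gain at most $2\leq t/2$, and $x_{B,j}$ has nominal gain $2|A\cap B|$.

\textit{Case 1: $|A\cap B|\leq t/4$ for all $B$.} The fillers come next, in order, and their bids exceed $D$. By (\ref{pay}) and (\ref{early}), $p_{u_A}=\phi_A(D_A)$.

\textit{Case 2: $B\subseteq A$.} While $x_{B,j}$ has nominal gain $2t$, only candidates can be picked. Among them, only a candidate with the same index $j$ can lower this gain. So at least two candidates, with total bid at least $1.6$, precede every filler.

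Consider a state after the markers of $A$ at which $l<4M$ fillers have been picked. The next pick has ratio at least $\rho_l$, so the corresponding term of (\ref{pay}) is at most $w_A/\rho_l$. If $l\geq1$, it is also at most $D_A-1.6-\sigma_l$. The terms after the last filler are negative. With (\ref{early}), we obtain $p_{u_A}\leq\phi_A(D_A-1.6)$.

Let $l$ attain the maximum in $\phi_A(D_A-1.6)$. This maximum is positive, so $\sigma_l<3M$ and $l+1<4M$. Now $w_A/\rho_{l+1}>w_A/\rho_l$ and $D_A-\sigma_{l+1}>D_A-1.6-\sigma_l$. Hence $\phi_A(D_A)>\phi_A(D_A-1.6)$.
\end{proof}

\begin{thm}\label{sampled}
Assume randomized SETH, and fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. Exact pricing in the sampled model cannot be done in time $\mathcal{O}(K^{1-\delta}L)$. This holds even for one task, with $K=n^{\gamma+o(1)}$, $\theta=Kn^{o(1)}$, and $L=n^{1+o(1)}$.
\end{thm}
\begin{proof}
Suppose that such an algorithm exists. Cover $\mathcal{A}$ by $\lceil N/M\rceil$ groups of size $M$. For each group, build the network and draw the sample and the bids. Let the trial reject if the outcome is not regular. Otherwise, run the algorithm, and accept if some output $\tilde p_{u_A}$ differs from $\phi_A(D_A)$.

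In (\ref{phi}), the first argument of the minimum increases with $l$ and the second decreases. So each $\phi_A(D_A)$ can be found by binary search, and a trial takes time $M^{1-\delta}N^{1+o(1)}$.

By Lemma \ref{robust}, a group containing a superset of some $B$ is accepted with probability at least $2/3-o(1)$. If all intersections have size at most $t/4$, every group is rejected with probability at least $2/3$. Take the majority of $\mathcal{O}(\log N)$ trials per group, and report a containment if some group is accepted. This separates the two cases of Lemma \ref{arw} in time $N^{2-\gamma\delta+o(1)}$, a contradiction.
\end{proof}

\subsection{Algorithm for Bounded Degree}
Theorem \ref{time} uses bounded degree and equal bids. Theorem \ref{sampled} uses random bids and some large sets. The two restrictions cannot be imposed together.

\begin{thm}\label{alg}
Fix $\Delta$. Suppose that each set has at most $\Delta$ users and each user lies in at most $\Delta$ sets, counted with multiplicity. For random bids, exact pricing can be done without error in expected time $\mathcal{O}(n\log^2n)$, where the constant depends on $\Delta$.
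\end{thm}
\begin{proof}
An \emph{event} is a pair $(v,g)$ with $v\in V_R$ and $g\in\{0,\dots,\Delta\}$. Scan the events in decreasing order of the priority $g/b_v$, with ties broken by user index. At $(v,g)$, pick $v$ if it is unselected and has gain $g$. Gains only decrease, so the event that matches the current gain of an unselected user has never been passed. Hence the scan produces the greedy order.

The outcome of $(v,g)$ depends only on earlier events with positive second entry that belong to $v$ or to users sharing a set with $v$. A \emph{path from $u$} is a sequence of distinct events with positive second entries, listed in scan order. It starts at an event of $u$, and consecutive users in it are equal or share a set. By induction along the scan, deleting $u$ can change the event at which $v$ is picked only if an event of $v$ lies on such a path.

We bound the expected number of paths. Ignoring the scan order, there are at most $\Delta^{3\ell}$ possible sequences of $\ell$ events. Each involves at least $j=\lceil\ell/\Delta\rceil$ users. Keep one event for each of $j$ users; their priorities are independent. Divide $[5/6,5\Delta/4]$ into $j$ equal intervals. Since $j\leq n$, a priority falls in a given interval with probability $\mathcal{O}(\Delta/j)$. There are at most $4^j$ monotone sequences of $j$ intervals. Thus the events appear in scan order with probability at most $(c_2\Delta/j)^j$, for an absolute constant $c_2$. The sum of $\Delta^{3\ell}(c_2\Delta/j)^j$ over $\ell$ converges, so the expected number of paths from each $u$ is $\mathcal{O}(1)$.

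Store the greedy order in a balanced search tree with subtree sizes and sums of bids. For a winner $u$, explore the events on paths from $u$, recompute their outcomes in order with $u$ deleted, and update the tree. The resulting order splits into at most $\Delta+1$ stretches on which $f(u|H_l)$ is constant. Their ends are positions of users sharing a set with $u$. On each stretch, $\beta_l$ is nondecreasing and $D-b(H_l)$ is decreasing. So binary search evaluates (\ref{pay}) in time $\mathcal{O}(\log^2n)$. Then undo the updates. Summing the expected work over all users gives the bound.
\end{proof}

We can now collect the results.

\begin{thm}[Main Theorem]
For the selection rule of MT-DM-L, the following statements hold.
\begin{enumerate}
\item For $K\geq80$, $n\geq2K$, and $1\leq\lambda\leq K/11$, the randomized evaluation complexity of $\lambda$-Pricing is $\Theta(nK^2)$, while $\mathcal{O}(nK)$ evaluations find the winners.
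\item Under randomized SETH, for every $\delta>0$, exact pricing cannot be done in time $\mathcal{O}(K^{1-\delta}L)$. This holds for collections of bounded degree with unit bids, and it also holds in the sampled model.
\item For collections of bounded degree with random bids, exact pricing takes expected time $\mathcal{O}(n\log^2n)$.
\end{enumerate}
\end{thm}
\begin{proof}
Statement 1) follows from Lemma \ref{formula} and Theorem \ref{query}. Statement 2) follows from Theorem \ref{time}, whose instances have $K=\Theta(L)$, and from Theorem \ref{sampled}. Statement 3) is Theorem \ref{alg}.
\end{proof}

\section{Conclusion \& Future Work}
We have shown that one greedy run per winner is an essentially optimal way to price the winners of MT-DM-L in the worst case. This is unconditional when the diffusion function is accessed by evaluations, and conditional on the hardness of satisfiability when the MT-RR sets are given explicitly. Randomized payments save evaluations only in proportion to their relative second moment.

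Two questions remain. Theorem \ref{sampled} concerns exact payments, and we do not know whether constant-factor approximations can be found in nearly linear time in the sampled model. Our constructions also use the budget on the sum of bids, and it would be useful to extend them to the proportional-share stopping rule of \cite{singer}.

\end{document}
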